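# A SHORT PROOF OF THE INACCURACY RATE OPTIMALITY OF THE MAXIMUM LIKELIHOOD ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Kester and Kallenberg showed that in an exponential family with a convex parameter space the maximum likelihood estimator attains Bahadur's bound for errors of fixed size. An elementary and self-contained proof of their theorem is given. Existence, consistency and the optimal exponent all come from one probability bound, which rests on the tangent inequality for a concave function and on Markov's inequality. No large deviation theorem or consistency theorem is invoked.

*AMS subject classifications.* Primary 62F10; secondary 60F10.

*Key words and phrases.* Bahadur's bound, exponential family, inaccuracy rate, likelihood ratio, maximum likelihood.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from $P_\theta$, $\theta\in\Theta$, and write $\mathbb P_\theta$ for their joint law. A function $g:\Theta\to\mathbb R^d$ is estimated by $g(T_n)$, where $T_n=T_n(X_1,\dots,X_n)$ takes values in $\Theta$. With $K(\eta,\theta)=E_\eta\log(dP_\eta/dP_\theta)$ denoting Kullback–Leibler information, and with $\inf\varnothing=\infty$, put

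$$b(\varepsilon,\theta)=\inf\{K(\eta,\theta):\ \eta\in\Theta,\ \|g(\eta)-g(\theta)\|>\varepsilon\}.\tag{1.1}$$

For a consistent estimator the probability of an error exceeding $\varepsilon$ cannot decay at an exponential rate larger than (1.1); cf. Bahadur, Gupta and Zabell (1980). Accordingly $\{g(T_n)\}$ is *inaccuracy rate optimal* at $\theta$ for $\varepsilon$ if it is consistent at every point of $\Theta$ and

$$\lim_{n\to\infty}n^{-1}\log\mathbb P_\theta(\|g(T_n)-g(\theta)\|>\varepsilon)=-b(\varepsilon,\theta).\tag{1.2}$$

Our subject is Theorem 2.2 of Kester and Kallenberg (1986), which establishes this property for the maximum likelihood estimator (MLE) in convex exponential families. Their proof represents the MLE as a Kullback–Leibler projection of the unrestricted MLE. A lemma shows that the projection exists and does not increase $K(\cdot,\theta)$. Consistency is then taken from Berk (1972) and the large deviation estimate from Efron and Truax (1968), and two propositions of Bahadur lead to (1.2).

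Here the projection and these outside results are dispensed with. Two observations are used:

(i) the MLE can escape from a compact set only if some likelihood ratio *inside* that set is large;

(ii) rounding a parameter to the grid $n^{-1}\mathbb Z^k$, in the directions given by the signs of the sample mean, reduces its likelihood by at most a constant factor, *whatever the sample*.

Applied to a Euclidean ball they give consistency. Applied to a Kullback–Leibler ball they give the exponent.

Both observations have antecedents. Confining the maximizer of a concave function by inspecting a boundary is a familiar device; cf. Hjort and Pollard (1993, Lemma 2) and, for exponential bounds in one dimension, Pinelis (2016, Section 6.1). The derivative along a segment issuing from $\theta$, on which (i) depends, already occurs in the projection lemma of Kester and Kallenberg. Reduction to finitely many likelihood ratios goes back to Wald (1949) and Bahadur (1967). The lower bound in (1.2) is Bahadur's change of measure argument, which is written out below.

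The closest alternatives to the Efron–Truax estimate known to us work in the space of sample means. Kourouklis (1984) approximates convex sets by polytopes and counts half-spaces. Grünwald, Hao and Balsubramani (2024) use minimax regret and obtain, under regularity conditions, a better power of $n$ than ours. One may also appeal to Cramér's theorem in $\mathbb R^k$, whose upper bound is proved by Legendre transformation, covering and exponential tightness; cf. Dembo and Zeitouni (1998, Section 2.2). For general large deviation principles for M-estimators see Arcones (2006). Thus bounds like our Lemma 2.2 are not new. The gain is that, after (i), only a compact set of *parameters* has to be handled, and for this the rounding in (ii) suffices.

Apart from differentiation of the normalizing constant, the only probabilistic facts used are Markov's inequality and the weak law of large numbers.

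## 2. Convex exponential families

Consider the family

$$dP_\theta(x)=\exp\{\theta'x-\psi(\theta)\}\,d\mu(x),\qquad x\in\mathbb R^k,$$

with full parameter space $\Theta^*=\{\theta:\int e^{\theta'x}d\mu(x)<\infty\}$. On $\operatorname{int}\Theta^*$ the function $\psi$ is smooth. Its gradient is $\lambda(\theta)=E_\theta X_1$, and its Hessian is the covariance matrix of $P_\theta$, which as usual is taken to be nonsingular. So $\psi$ is strictly convex there, and

$$K(\eta,\theta)=(\eta-\theta)'\lambda(\eta)-\psi(\eta)+\psi(\theta),\qquad \eta,\theta\in\operatorname{int}\Theta^*,$$

is continuous, and positive for $\eta\ne\theta$. Following Kester and Kallenberg, let $K(\theta)$ be the supremum of those $a$ for which $\{\eta\in\Theta^*:K(\eta,\theta)\le a\}$ is contained in a compact subset of $\operatorname{int}\Theta^*$.

Let $\Theta\subset\operatorname{int}\Theta^*$ be convex and fix $\theta\in\Theta$. The average log likelihood ratio

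$$\ell_n(\eta)=(\eta-\theta)'\overline X_n-\psi(\eta)+\psi(\theta)$$

is strictly concave on $\operatorname{int}\Theta^*$. Its maximizer over $\Theta$, unique if it exists, is the MLE $\hat\theta_n$. Since $\nabla\ell_n(\eta)=\overline X_n-\lambda(\eta)$, subtracting the last two displays gives

$$(\eta-\theta)'\nabla\ell_n(\eta)=\ell_n(\eta)-K(\eta,\theta).\tag{2.1}$$

**LEMMA 2.1.** *Let $C\subset\Theta$ be compact with $\theta\in C$, and suppose that $K(\cdot,\theta)\ge a$ on the boundary of $C$ relative to $\Theta$. If $\max_C\ell_n<a$, then $\hat\theta_n$ exists and lies in $C$.*

**PROOF.** Let $\xi\in\Theta\setminus C$, and let $\eta$ be the last point of $C$ on the segment from $\theta$ to $\xi$. The segment lies in $\Theta$, so $\eta$ is a relative boundary point and $\ell_n(\eta)<a\le K(\eta,\theta)$. In particular $\eta\ne\theta$, whence $\xi-\eta=s(\eta-\theta)$ for some $s>0$. By concavity and (2.1),

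$$\ell_n(\xi)\le\ell_n(\eta)+s\{\ell_n(\eta)-K(\eta,\theta)\}<\ell_n(\eta).$$

The maximizer of $\ell_n$ over the compact set $C$ is therefore its maximizer over $\Theta$. □

**LEMMA 2.2.** *For each nonempty compact $C\subset\operatorname{int}\Theta^*$ and each $a\in\mathbb R$,*

$$\mathbb P_\theta\Big(\max_C\ell_n\ge a\Big)=O(n^ke^{-na})\qquad\text{as }n\to\infty.$$

**PROOF.** Choose $r>0$ so that the compact set $D=\{\xi:\operatorname{dist}(\xi,C)\le r\}$ lies in $\operatorname{int}\Theta^*$. Put $M=\sqrt k\max_D\|\lambda\|$ and let $n\ge\sqrt k/r$. The grid $G_n=D\cap n^{-1}\mathbb Z^k$ has $O(n^k)$ points.

Given $\eta\in C$, round each of its coordinates to a multiple of $1/n$: upwards if the same coordinate of $\overline X_n$ is nonnegative, and downwards otherwise. The resulting point $\xi$ satisfies $(\xi-\eta)'\overline X_n\ge0$ and $\|\xi-\eta\|\le\sqrt k/n$. So the segment from $\eta$ to $\xi$ lies in $D$, we have $\xi\in G_n$, and

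$$\ell_n(\xi)-\ell_n(\eta)\ge\psi(\eta)-\psi(\xi)\ge-M/n.$$

For each fixed $\xi\in G_n$ the likelihood ratio $e^{n\ell_n(\xi)}$ has $\mathbb P_\theta$-expectation one. Markov's inequality now gives

$$\mathbb P_\theta\Big(\max_C\ell_n\ge a\Big)\le\sum_{\xi\in G_n}\mathbb P_\theta\big(n\ell_n(\xi)\ge na-M\big)\le|G_n|\,e^{M-na}.\qquad\square$$

We can now prove the theorem under its original hypotheses.

**THEOREM 2.3** (Kester and Kallenberg). *Let $\Theta$ be convex and relatively closed in $\operatorname{int}\Theta^*$, and let $g:\Theta\to\mathbb R^d$ be continuous. Let $T_n$ be any estimator that equals $\hat\theta_n$ whenever the latter exists. Then $\{g(T_n)\}$ is consistent at every point of $\Theta$, and (1.2) holds for all $\theta\in\Theta$ and $\varepsilon>0$ with*

$$b(\varepsilon,\theta)<K(\theta).\tag{2.2}$$

**PROOF.** Fix $\theta\in\Theta$. For any compact $C\subset\Theta$ containing $\theta$, with $K(\cdot,\theta)\ge a$ on its relative boundary, the two lemmas yield

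$$\mathbb P_\theta(T_n\notin C)=O(n^ke^{-na}).\tag{2.3}$$

(i) *Consistency.* Let $B\subset\operatorname{int}\Theta^*$ be a closed ball of positive radius centred at $\theta$. Then $C=\Theta\cap B$ is compact. Its relative boundary lies in the sphere $\partial B$, on which $K(\cdot,\theta)$ has a minimum $a>0$. By (2.3), $\mathbb P_\theta(T_n\notin B)\to0$. Since $B$ may be arbitrarily small and $\theta$ is arbitrary, $\{T_n\}$ and hence $\{g(T_n)\}$ are consistent throughout $\Theta$.

Now assume (2.2), and write $b=b(\varepsilon,\theta)$ and $A_n=\{\|g(T_n)-g(\theta)\|>\varepsilon\}$.

(ii) *Upper bound.* Let $0<a<b$ and $C=\{\eta\in\Theta:K(\eta,\theta)\le a\}$. This set is closed in $\operatorname{int}\Theta^*$ and, by (2.2), contained in a compact subset of $\operatorname{int}\Theta^*$. So it is compact, and by continuity $K(\cdot,\theta)=a$ on its relative boundary. In view of (1.1), $A_n$ implies $T_n\notin C$. Applying (2.3) and letting $a\uparrow b$, we obtain

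$$\limsup_{n\to\infty}n^{-1}\log\mathbb P_\theta(A_n)\le-b.$$

For $b=0$ this inequality is trivial.

(iii) *Lower bound.* Let $\eta\in\Theta$ satisfy $\|g(\eta)-g(\theta)\|>\varepsilon$, and let $t>K(\eta,\theta)$. By (i), $\mathbb P_\eta(A_n)\to1$. By the law of large numbers, $\ell_n(\eta)\to K(\eta,\theta)$ in $\mathbb P_\eta$-probability. Hence

$$\mathbb P_\theta(A_n)=E_\eta\big[e^{-n\ell_n(\eta)}1_{A_n}\big]\ge e^{-nt}\,\mathbb P_\eta\big(A_n\cap\{\ell_n(\eta)\le t\}\big)=e^{-nt}(1-o(1)).$$

The infimum of $t$ over all such pairs $(\eta,t)$ is $b$, so $\liminf_{n\to\infty}n^{-1}\log\mathbb P_\theta(A_n)\ge-b$. Together with (ii) this proves (1.2). □

**REMARK 2.1.** Kester and Kallenberg introduce $\hat\theta_n$ through $\lambda^{-1}(\overline X_n)$, so one might regard the MLE as undefined when $\overline X_n$ is outside the range of $\lambda$. The proof covers this reading too. In (i) and (ii), let $C^*\supset C$ be the compact set obtained by writing $\operatorname{int}\Theta^*$ for $\Theta$ in the definition of $C$. If $\max_{C^*}\ell_n<a$, then Lemma 2.1 applies both to $(\Theta,C)$ and to $(\operatorname{int}\Theta^*,C^*)$. The second application produces a stationary point of $\ell_n$, that is, $\overline X_n\in\lambda(\operatorname{int}\Theta^*)$. The first then gives $T_n\in C$. So (2.3) follows from Lemma 2.2 applied to $C^*$.

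**REMARK 2.2.** In the proof of Theorem 2.3, condition (2.2) served only to ensure that

$$\{\eta\in\Theta:K(\eta,\theta)\le a\}\ \text{ is compact for every }a<b(\varepsilon,\theta).\tag{2.4}$$

The theorem therefore holds under this weaker condition. This covers the case $b(\varepsilon,\theta)=K(\theta)$, finite or infinite, and it covers every $\varepsilon>0$ when $\Theta$ is compact. The next example shows that (2.4) can hold well beyond the range (2.2), and that it cannot simply be omitted.

**EXAMPLE 2.1.** In the Bernoulli family let $g(\eta)=e^\eta/(1+e^\eta)$ be the success probability, and take $g(\theta)=1/10$ and $\varepsilon=2/5$. Then $K(\theta)=\log(10/9)$, while $b(\varepsilon,\theta)=K(0,\theta)=\log(5/3)$ in both of the following cases.

(i) If $\Theta=[-\log9,\log9]$, then (2.2) fails but (2.4) holds. So the MLE satisfies (1.2).

(ii) If $\Theta=\mathbb R$, the MLE does not exist when all observations are zero. Setting $T_n=\log9$ on that event makes the error probability at least $(9/10)^n$, and (1.2) fails.
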